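\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Nearly Minimax Distributed Quantile Regression in Lasso and Other Penalty Geometries, with One Summed Vector per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a high-dimensional quantile regression is fitted across sites that cannot pool their records, both communication and local computation are limited. Liang and Wu bounded the error of a distributed stochastic smoothing ADMM by $O(\log K/\sqrt K)+\eps/4$ after $K$ rounds. Accelerated methods attain $O(\sigma/\sqrt K+1/K)$, where $\sigma$ is the mini-batch noise level. We construct a bundle method with expected error $O(\sigma/\sqrt K+K^{-3/2+\gamma})$ for any fixed $\gamma>0$, with exact consensus and no smoothing floor. In each round a worker processes one mini-batch and uploads one vector, and the coordinator uses only the sum of the uploads. The result covers every convex penalty and every partition of the data. It holds in every norm whose square is strongly convex, so its constant grows only like $\log p$ in the lasso geometry. The factor $K^\gamma$ can be exchanged for logarithmic factors. Lower bounds show that neither the exponent $1/2$ nor, for methods based on matrix--vector products, the exponent $3/2$ can be improved in any norm. The price is a more expensive coordinator update.
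\end{abstract}

\noindent\textbf{Keywords:} quantile regression; distributed optimization; stochastic bundle method; lasso; communication complexity

\section{Introduction}\label{sec:intro}
Regression quantiles describe how covariates act on different parts of a response distribution \citep{koenker}. With many covariates they are usually estimated under a sparsity penalty \citep{belloni}. The penalty also determines the right way to measure computational difficulty. A standardized covariate vector has Euclidean length of order $\sqrt p$, whereas its largest entry, which is the quantity relevant to the lasso, may be bounded.

For records divided among workers, \citet{liang} introduced DSS-ADMM, a distributed stochastic smoothing alternating direction method of multipliers. One round costs each worker one mini-batch gradient and one exchanged $p$-vector. Their Theorem~1 bounds the expected objective gap plus consensus violation by $O(\log K/\sqrt K)$ at a fixed smoothing level $\eps$. Returning to the check loss adds $\eps/4$. Their estimate contains a term of order $1/(\eps K)$, so no choice of smoothing level or batch size brings the check-loss guarantee below order $K^{-1/2}$.

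Part of this bound can be improved by existing methods. Stochastic ADMM rates without the logarithm were proved by \citet{ouyang} and \citet{azadi}, and \citet{deng} obtained nonergodic rates with growing batches. Let $D$ bound the solution and let $R$ measure the covariates. Smoothing combined with accelerated stochastic approximation \citep{nesterov,lan}, or a stochastic primal--dual method \citep{jnt,clo}, gives
\begin{equation}\label{eq:known}
O\bigl(\sigma D/\sqrt K+RD/K\bigr),
\end{equation}
up to a factor depending on the norm. To our knowledge, this is the best previous worst-case guarantee under the mini-batch budget of DSS-ADMM among those with no polynomial dependence on sample size or dimension. For general Lipschitz local objectives, the order $1/K$ is optimal within a broad class of distributed algorithms \citep{arjevani}.

The closest recent work passes $1/K$ by using structure and exact oracles. \citet{jin} and \citet{kos} reach error of order $K^{-3/2}$ for Euclidean bilinear games with bounded Frobenius norm, and \citet{kos2} treat games over simplices. These methods use products with the full matrix, and they keep individual rows or vectors indexed by all observations in one place. \citet{loginov} place Steiner points in an accelerated level method, and \citet{mrg} use stable centers for Lipschitz problems in nondual geometries. The Steiner-point argument relies on nested sets that retain the solution. A cut computed from a mini-batch can remove the solution, and making every cut accurate multiplies the local work by the number of rounds.

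This paper contributes three results.
\begin{enumerate}
\item We give a method, DSS-Bundle, that has the per-round worker arithmetic and message length of DSS-ADMM and uses only sums over workers. It keeps the first term of \eqref{eq:known} and replaces the second by $RDK^{-3/2+\gamma}$.
\item We prove this in every regular norm and for every convex penalty. In the lasso geometry, error of order $\log p/\sqrt N$ on $N$ observations takes about $N^{1/3}$ rounds, compared with $N^{1/2}$ under \eqref{eq:known}. The total work equals $O(\log\log N)$ passes over the data.
\item We prove lower bounds for randomized methods that match both exponents in every norm.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Guaranteed cost of check-loss error $aRD$ with a fixed number of workers, omitting logarithms. The third row applies an exact-oracle method to a subsample of size $a^{-2}$.}
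\begin{tabular}{lcc}
\toprule
Method & Rounds & Per-observation evaluations\\
\midrule
DSS-ADMM (Euclidean norm) & $a^{-2}$ & $a^{-2}$\\
Accelerated bound \eqref{eq:known} & $a^{-1}$ & $a^{-2}$\\
Exact products, with longer messages & $a^{-2/3}$ & $a^{-8/3}$\\
Theorem~\ref{thm:main} & $a^{-2/3}$ & $a^{-2}$\\
Lower bounds (Theorem~\ref{thm:lower}) & $a^{-2/3}$ & $a^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

Two points delimit these claims. First, the improvement comes from a new algorithm and says nothing further about the iterates of DSS-ADMM. Its coordinator solves polynomially many convex programs per round in place of one proximal map. Second, the term $\sigma D/\sqrt K$ is unavoidable. With total batch size $B$, the gain over \eqref{eq:known} therefore occurs when $B\gg K$, which is the range in which the $1/K$ term dominates.

Throughout, $M$ is the number of workers, $K$ the number of rounds, and $b_m\le n_m$ the fixed batch size of worker $m$. The letters $C$ and $c$, when used as constants, are positive and universal and may change between occurrences. Section~\ref{sec:model} states the problem and Section~\ref{sec:alg} the algorithm. Sections~\ref{sec:theory} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:disc} concludes. The longer proofs are in the appendices.

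\section{Distributed penalized quantile regression}\label{sec:model}
\subsection{Model and geometry}
Worker $m$ holds observations $(x_{mi},y_{mi})\in\R^p\times\R$, $i=1,\dots,n_m$. Put $N=\sum_mn_m$ and $\alpha_m=n_m/N$. No relation among the local samples is assumed. For $\tau\in(0,1)$ and $\eps\ge0$, let
\begin{equation}\label{eq:rho}
\rho_{\tau,\eps}(u)=\frac12\max_{|s|\le1}\Bigl\{su+\frac\eps2(1-s^2)\Bigr\}+\Bigl(\tau-\frac12\Bigr)u .
\end{equation}
This is the check loss when $\eps=0$ and the Huber-type surrogate used by \citet{liang} when $\eps>0$. The objective is
\[
F_\eps(\theta)=\sum_{m=1}^M\alpha_mf_{m,\eps}(\theta)+P(\theta),\qquad
f_{m,\eps}(\theta)=\frac1{n_m}\sum_{i=1}^{n_m}\rho_{\tau,\eps}(y_{mi}-x_{mi}\T\theta).
\]

Fix a norm $\|\cdot\|$ on $\R^p$ with dual $\|\cdot\|_*$. Call it \emph{$\chi$-regular}, where $\chi\ge1$, if $\frac\chi2\|\cdot\|^2$ is $1$-strongly convex with respect to $\|\cdot\|$. By conjugacy, $\frac12\|\cdot\|_*^2$ is then $\chi$-smooth. Adding one summand at a time shows that independent centered vectors $Y_i$ satisfy
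\begin{equation}\label{eq:type}
\E\Bigl\|\sum_iY_i\Bigr\|_*^2\le\chi\sum_i\E\|Y_i\|_*^2 .
\end{equation}
For $1<q\le2$, the $\ell_q$ norm is $(q-1)^{-1}$-regular \citep{bcl}. The lasso, group-lasso and nuclear norms are within constant factors of $O(\log p)$-regular norms \citep{jn}. The data enter our bound only through
\[
R_m^2=\frac1{n_m}\sum_i\|x_{mi}\|_*^2,\qquad R^2=\sum_m\alpha_mR_m^2,\qquad
\sigma^2=\sum_{m:\,b_m<n_m}\frac{\alpha_m^2R_m^2}{b_m}.
\]

\subsection{Smoothing the check loss}
The algorithm adds a temporary amount $e>0$ to the target smoothing level $\eps$. Define $\omega_e(s)=\int_0^{|s|}\min\{r/(2e),1\}\,dr$.

\begin{lemma}[Smoothing properties]\label{lem:smooth}
The function $\rho_{\tau,\eps}$ is convex, $1$-Lipschitz and nondecreasing in $\eps$. Moreover, $\rho_{\tau,\eps+e}\le\rho_{\tau,\eps}+e/4$ and
\[
\rho_{\tau,\eps+e}(u+s)\le\rho_{\tau,\eps+e}(u)+\rho'_{\tau,\eps+e}(u)s+\omega_e(s).
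\]
The function $\omega_e$ is $1$-Lipschitz, $\omega_e(s)\le\min\{s^2/(4e),|s|\}$, and $t\omega_e(s/t)=\omega_{te}(s)$ for $t>0$.
\end{lemma}
\begin{proof}
The claims before the display follow from \eqref{eq:rho}. The derivative of $\rho_{\tau,\eps+e}$ is $1/(2e)$-Lipschitz and has range $[\tau-1,\tau]$, which gives the display by integration. The claims about $\omega_e$ follow from its definition.
\end{proof}

\section{The DSS-Bundle algorithm}\label{sec:alg}
The inputs are a radius $D>0$, a number of stages $S\ge1$, and a budget of $K\ge42S$ rounds. Set
\[
Q=\{\theta:\|\theta\|\le D\},\qquad \bar D=\sqrt\chi D,\qquad T=\lfloor K/(14S)\rfloor\ge3 .
\]

\subsection{Local batches and stored lines}
Call worker $m$ \emph{sampled} if $b_m<n_m$ and \emph{complete} otherwise. At the start, a sampled worker makes $2Tb_m$ independent uniform draws from its data. A complete worker takes $2T$ copies of its data. Each draw or copied observation is an \emph{item} $i$, with weight $w_i=\alpha_m/b_m$. The items form the \emph{pool}, and they stay with their workers.

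A \emph{batch} $\B$ contains $b_m$ items from each sampled worker and one copy of each complete worker's data. Its weights sum to one. For a family $(\varphi_i)$ indexed by items, write
\[
\varphi_\B=\sum_{i\in\B}w_i\varphi_i,\qquad \hat\varphi=\frac1{2T}\sum_{i\in\text{pool}}w_i\varphi_i .
\]
Put $f_i^e(\theta)=\rho_{\tau,\eps+e}(y_i-x_i\T\theta)$ and $f_i=f_i^0$, and define
\[
\hat R^2=\frac\chi{2T}\sum_{i\in\text{pool}}w_i\|x_i\|_*^2,\qquad
\hat\sigma^2=\frac\chi{2T}\sum_{i\text{ at a sampled worker}}w_i^2\|x_i\|_*^2 .
\]
Then $\E\hat R^2=\chi R^2$ and $\E\hat\sigma^2=\chi\sigma^2$. Known upper bounds may be used in place of $\hat R$ and $\hat\sigma$, with the same substitution in the error bound.

A \emph{line} for item $i$ is a function $\ell_i(\theta)=a_i-s_ix_i\T\theta$ with $|s_i|\le1$ and $\ell_i\le f_i$. A \emph{state} consists of a point $z\in Q\cap\operatorname{dom}P$ and a line for every item. At a complete worker, copies of one observation carry the same line. The \emph{gap} of the state is
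\[
\Delta=\hat f(z)+P(z)-\min_Q(\hat\ell+P)\ge0 .
\]
The initial state has $z\in\arg\min_QP$ and supporting lines of the $f_i$ at $z$. Its gap is at most $2\hat RD$. If $\hat R=0$, we return this point, so assume $\hat R>0$.

Each stage begins with a sketch of the design. Form a batch $\B$ by drawing the sampled workers' items with replacement from the pool. Let $\xi=\sum_{i\in\B}\sqrt{w_i}\,g_ix_i$, where the $g_i$ are independent standard normal variables. The coordinator collects $T$ independent copies of $\xi$ and sets
\[
A=T^{-1/2}(\xi_1,\dots,\xi_T)\T,\qquad
a_A^2=\E_\zeta\|A\T\zeta\|_*^2,\qquad \bar R=\hat R+a_A,
\]
where $\zeta\sim N(0,I_T)$. It measures movement in the norm $\tn v=\|Av\|_2+\bar R\|v\|/\sqrt T$.

\subsection{Updates}
A stage that starts with gap $\Delta$ uses the parameters
\begin{equation}\label{eq:param}
\begin{gathered}
\delta_0=\frac{\hat R\bar D\sqrt{\log T}}{T^{3/2}},\qquad
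\delta_1=\frac{\hat\sigma\bar D}{\sqrt T},\qquad
\delta=\delta_0+\delta_1+\sqrt{\delta_0\Delta},\\
\mu=\frac{T\delta}{\bar D^2},\qquad \nu=\frac{T\delta}{\bar R\bar D},\qquad
d=16\Bigl(1+\frac\Delta\delta\Bigr)\frac{\bar R\bar D\sqrt{\log T}}T .
\end{gathered}
\end{equation}
For a proper closed convex function $W$ on $Q$, let
\begin{equation}\label{eq:center}
\phi_W(\zeta)=\min_{\theta\in Q}\Bigl\{W(\theta)+\frac{\mu\chi}2\|\theta\|^2+\nu\zeta\T A\theta\Bigr\}.
\end{equation}
Denote the unique minimizer by $\theta_W(\zeta)$. The \emph{center} of $W$ is $c(W)=\E_\zeta\theta_W(\zeta)\in Q$. By symmetry, $c(0)=0$.

Algorithm~\ref{alg:sweep} builds a piecewise affine lower model $G_t$ of each batch loss. It queries the same batch until the center moves by at most $d$.

\begin{algorithm}[ht]
\caption{One sweep over batches $\B_1,\dots,\B_T$}\label{alg:sweep}
\begin{algorithmic}[1]
\State $h_0\gets\hat\ell+P-\min_Q(\hat\ell+P)$, $W_0\gets0$, $c_0\gets0$, $z_0\gets0$
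\For{$t=1,\dots,T$}
\State $G_t\gets\ell_{\B_t}$, $c_t\gets c_{t-1}$, $e_t\gets d/\sqrt t$
\Repeat
\State $\mathcal E\gets\{\theta\in Q:\tn{\theta-c_t}\le d\}$ and $\tilde c\gets\arg\min_{\theta\in\mathcal E}\|\theta-c_{t-1}\|$
\State broadcast $u=\{(t-1)z_{t-1}+\tilde c\}/t$ and $e_t$
\State sum the uploads to obtain the tangent $g(\theta)=f^{e_t}_{\B_t}(u)+\langle\nabla f^{e_t}_{\B_t}(u),\theta-u\rangle$
\State $G_t\gets\max\{G_t,\ g-e_t/4\}$ and $h_t\gets h_0+G_t-\ell_{\B_t}$
\State $W_t\gets W_{t-1}+h_t$ and $c_t\gets c(W_t)$
\Until{$c_t\in\mathcal E$}
\State $z_t\gets\{(t-1)z_{t-1}+c_t\}/t$
\EndFor
\State \Return $z_T$ and $G_1,\dots,G_T$
\end{algorithmic}
\end{algorithm}

A sweep also produces new lines. By Lemma~\ref{lem:smooth}, each affine piece of $G_t$ is a weighted sum of lines of the items in $\B_t$. Hence $\ell_{\B_t}\le G_t\le f_{\B_t}$. Put
\begin{equation}\label{eq:L}
L=\min_Q\Bigl(\frac1T\sum_{t=1}^TG_t+P\Bigr).
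\end{equation}
By the minimax theorem, each $G_t$ can be replaced by a convex combination of its pieces without changing $L$. The coordinator broadcasts these weights. Each worker then forms the same combinations of its items' lines.

\begin{algorithm}[ht]
\caption{Distributed stochastic smoothing bundle method (DSS-Bundle)}\label{alg:main}
\begin{algorithmic}[1]
\State draw the pool, and compute $\hat R$, $\hat\sigma$, the initial state and its gap
\For{$s=1,\dots,S$}
\State draw a new sketch and set the parameters \eqref{eq:param}
\State split the pool uniformly at random, independently across workers, into $\B_1,\dots,\B_{2T}$
\State sweep $\B_1,\dots,\B_T$ and $\B_{T+1},\dots,\B_{2T}$ separately, both with the current lines
\State form the new lines, averaging over copies at complete workers
\State form a candidate state from these lines and the mean of the two returned points
\State compute the candidate's gap, and adopt the candidate if its gap is smaller
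\EndFor
\State broadcast the point $z^K$ of the final state and set $\theta_m^K=z^K$ for all $m$
\end{algorithmic}
\end{algorithm}

The main device is the increment $h_t=h_0+G_t-\ell_{\B_t}$. It is nonnegative on $Q$ for every batch, and the increments of a sweep sum to at most $2T\Delta$ at $z$. These two properties hold for every realization of the sampling, and they take the place of nested level sets.

Several ingredients are borrowed. The center is a regularized perturbed leader \citep{kalai} and a Gaussian form of the functional Steiner point of \citet{sellke}. Its movement estimate follows \citet{bubeck}. Short Steiner paths were used for optimization by \citet{loginov} and \citet{mrg}. Stored minorants, truncated models and repeated use of a batch appear in \citet{mairal}, \citet{asi} and \citet{wws}, respectively. Our analysis compares a batch with the unused data, as in \citet{shamir}.

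\subsection{Computational and communication cost}
\begin{proposition}[Resource cost]\label{prop:cost}
Algorithm~\ref{alg:main} always ends within $K$ rounds. In each round, worker $m$ performs $O(b_mp)$ operations and sends and receives $p+O(1)$ scalars. The coordinator needs only the sum of the uploads. Beyond its data, worker $m$ stores $O(p+Tb_m)$ scalars.
\end{proposition}
Here an evaluation of $\|x_i\|_*$ during initialization counts as $O(p)$ operations, as it does for the lasso and group lasso.
\begin{proof}
Initialization is one pass over the pool and takes $2T$ rounds. A sketch takes $T$ rounds, during which the random split can also be prepared. By Lemma~\ref{lem:center} below, the two sweeps make at most $4T$ queries. Broadcasting and applying one weight per query takes at most $4T$ further rounds. Computing $\hat\ell$ and $\hat f(z)$ for the candidate takes $2T$ rounds. The total, with the final broadcast, is at most $2T+11ST+1\le K$. Every round involves at most one batch, and every uploaded quantity is a sum over that batch. Each line is stored as two scalars.
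\end{proof}

\section{Convex convergence theory}\label{sec:theory}
\begin{assumption}[Convex setting]\label{ass}
The penalty $P$ is proper, closed and convex, the norm is $\chi$-regular, and $F_\eps$ attains its minimum $F_\eps^\star$ at some $\theta^\star$ with $\|\theta^\star\|\le D$.
\end{assumption}

\begin{theorem}[Expected error with exact consensus]\label{thm:main}
Let $\eps\ge0$, $S\ge1$ and $K\ge42S$. Under Assumption~\ref{ass},
\begin{equation}\label{eq:main}
\E[F_\eps(z^K)-F_\eps^\star]\le
C\chi D\Biggl\{\sigma\sqrt{\frac SK}+R\biggl(\frac{S^3\log K}{K^3}\biggr)^{(1-2^{-S})/2}\Biggr\}.
\end{equation}
In particular, for $\gamma>0$, the smallest $S\ge1$ with $2^S>3/(2\gamma)$ gives
\begin{equation}\label{eq:fixedS}
\E[F_\eps(z^K)-F_\eps^\star]\le C_\gamma\,\chi D\Bigl(\frac\sigma{\sqrt K}+\frac R{K^{3/2-\gamma}}\Bigr),
\end{equation}
where $C_\gamma$ depends only on $\gamma$. For $K\ge126$, the choice $S=\lceil\log_2\log K\rceil$ gives
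\begin{equation}\label{eq:loglog}
\E[F_\eps(z^K)-F_\eps^\star]\le C\chi D\Biggl\{\sigma\sqrt{\frac{\log\log K}K}
+\frac{R\sqrt{\log K}\,(\log\log K)^{3/2}}{K^{3/2}}\Biggr\}.
\end{equation}
\end{theorem}

Appendix~\ref{app:upper} contains the proof. All workers end with the same coefficient vector. The left side of \eqref{eq:main} is therefore the joint objective--feasibility criterion of \citet[Theorem~1]{liang}, for every weight on the feasibility term. The constant does not depend on $\eps$, and the choice $\eps=0$ gives the check loss itself. With full batches, $\sigma=0$ and only the second term remains.

\begin{proposition}[Lasso geometry]\label{prop:lasso}
Let $p\ge3$ and let $P$ be proper, closed and convex. Suppose that $\|x_{mi}\|_\infty\le R_\infty$, that $F_0$ has a minimizer with $\|\theta^\star\|_1\le D$, and that $b_m\ge\alpha_mB$ for all $m$. With the norm $\ell_{1+1/\log p}$ and $S$ as in \eqref{eq:fixedS},
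\[
\E[F_0(z^K)-F_0^\star]\le C_\gamma R_\infty D\log p\,\Bigl(\frac1{\sqrt{BK}}+\frac1{K^{3/2-\gamma}}\Bigr).
\]
With $S$ as in \eqref{eq:loglog}, expected error $O(R_\infty D\log p/\sqrt N)$ is attained for some $K$ and $B$ with $K=O\{(N\log N)^{1/3}\log\log N\}$ and $BK=O(N\log\log N)$.
\end{proposition}
\begin{proof}
This norm has $\chi=\log p$, and it satisfies $\|\theta\|\le\|\theta\|_1$ and $\|x\|_*\le3\|x\|_\infty$. Also $\sigma^2\le R^2/B$. Substitute these bounds in \eqref{eq:fixedS} and \eqref{eq:loglog}.
\end{proof}

The Gaussian integrals need not be evaluated exactly.

\begin{proposition}[Finite coordinator computation]\label{prop:mc}
Replace $a_A^2$ and each center $c(W_t)$, $t\ge1$, by averages over $pT^8$ fresh draws of $\zeta$. Use $\bar R=\hat R+2\hat a_A$, where $\hat a_A$ is the estimate of $a_A$. Discard a stage if one of its sweeps has not ended after $2T$ queries. Then Proposition~\ref{prop:cost} and Theorem~\ref{thm:main} remain valid, with a different universal constant.
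\end{proposition}
Each draw requires one strongly convex program \eqref{eq:center} and no communication. The number of draws has not been optimized.

\begin{remark}[Comparison of constants]
In the Euclidean norm, $R_m$ is always an admissible variance constant in Assumption~1 of \citet{liang}, and zero is admissible for a complete worker. With these choices their $\sigma_b$ equals our $\sigma$. A particular data set may allow smaller constants, which Theorem~\ref{thm:main} does not exploit.

In \eqref{eq:known}, $R$ may be replaced by $\sup_{\|v\|\le1}\|Xv\|_2/\sqrt N$, where $X$ is the full design matrix. In the Euclidean norm this can be much smaller than $R$. In the lasso geometry the two quantities have the same order whenever the columns are standardized and the entries are bounded.
\end{remark}

\begin{remark}[Variance reduction]
Variance-reduced methods \citep{allenzhu,fang} reach order $1/K$ at fixed batch size, with constants that grow with $N$. They can be preferable when the budget allows many passes over all the data. Theorem~\ref{thm:main} does not depend on $N$ and also applies when less than one pass is affordable.
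\end{remark}

\section{Limits of further improvement}\label{sec:lower}
Take $\eps=0$ and $P=0$, and fix any norm on $\R^p$. Let $\mathcal C(R,D)$ consist of the data sets, of any size, for which every row satisfies $\|x_i\|_*\le R$ and some minimizer satisfies $\|\theta^\star\|\le D$. A \emph{$J$-product method} knows the responses and learns about $X$ through at most $J$ adaptively chosen products $Xv$ or $X\T v$. Its other computation is unrestricted.

\begin{theorem}[Lower bounds]\label{thm:lower}
The following statements hold for randomized methods.
\begin{enumerate}
\item[(i)] A method that reads at most $n\ge1$ responses has expected error at least $c\tau(1-\tau)RD/\sqrt n$ on some member of $\mathcal C(R,D)$.
\item[(ii)] If $J\ge1$ and $p\ge100(J+2)$, a $J$-product method has expected error at least $cRD/(J\log p)^{3/2}$ on some member of $\mathcal C(R,D)$. For the Euclidean norm, the bound is $cRD/J^{3/2}$.
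\end{enumerate}
In both cases the data set can be taken arbitrarily large.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part~(i) is the usual two-point argument. Part~(ii) adapts the Wishart technique of \citet{braverman} and the rank test of \citet{swartworth} to two-sided products and the check loss. The same exponent is known for least squares \citep{liu} and matrix games \citep{wufang}.

On $\mathcal C(R,D)$, DSS-Bundle can be tuned with the known bound $R$. It is then a $2K$-product method. With equal site sizes and batch size $b$, it reads at most $MbK$ responses and has $\sigma\le R/\sqrt{Mb}$. Hence, for fixed $\tau$ and $p\ge200(K+1)$, the minimax error under these two budgets is
\[
RD\Bigl(\frac1{\sqrt{MbK}}+\frac1{K^{3/2}}\Bigr),
\]
up to $\chi$ and logarithmic factors. Methods that query the workers separately, such as DSS-ADMM, use up to $2MK$ products. For fixed $M$ they face the same exponents.

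\section{Discussion and conclusion}\label{sec:disc}
The worker budget of DSS-ADMM permits a communication term of order nearly $K^{-3/2}$ together with the optimal sampling term, in the geometry appropriate to the penalty. Stored lower bounds for individual losses make every model update monotone. This monotonicity allows a Steiner-point movement estimate to be used with mini-batches.

The results concern complexity, and we report no numerical experiments. A practical version would need a much cheaper center. We have not determined whether the logarithms in \eqref{eq:loglog} are necessary, or the sharp dependence on $M$ when workers are queried separately. The lower bound on rounds does not cover arbitrary encodings of the local data.

\appendix
\section{Proofs for the convergence results}\label{app:upper}
\subsection{Sampling and sketching bounds}
\begin{lemma}[Uniform deviation]\label{lem:dev}
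Consider finitely many independent groups of draws. Within each group, the draws have a common weight and are either i.i.d.\ or uniform without replacement from a finite population. Each draw carries a vector $x_i$ and a $1$-Lipschitz function $\varphi_i$ with $\varphi_i(0)=0$. Put
\[
Z(v)=\sum_iw_i\varphi_i(x_i\T v)-\E\sum_iw_i\varphi_i(x_i\T v).
\]
Suppose that $\E\|\sum_i\varsigma_iw_ix_i\|_*^2\le s^2$ when all draws are made with replacement and the $\varsigma_i$ are independent random signs. Then, for either sign and every $\lambda>0$,
\[
\E\sup_v\{\pm Z(v)-\lambda\|v\|^2\}\le s^2/\lambda,\qquad \E\sup_Q(\pm Z)\le2sD .
\]
If the $\varphi_i$ are positively homogeneous, then $\E\{\sup_{\|v\|\le1}\pm Z(v)\}^2\le4s^2$.
\end{lemma}
\begin{proof}
We first reduce to sampling with replacement, following \citet{hoeffding}. Draw $b$ items with replacement and enlarge the set of distinct items uniformly at random to size $b$. The enlarged set is a sample without replacement. Given this set, each member has expected multiplicity one, by symmetry. Jensen's inequality gives the reduction.

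For independent draws, symmetrization bounds the first expectation by
\[
2\E\sup_v\Bigl\{\sum_i\varsigma_iw_i\varphi_i(x_i\T v)-\frac\lambda2\|v\|^2\Bigr\}.
\]
The contraction argument \citep{lt,meir} removes the $\varphi_i$ one at a time. Indeed, if $H$ collects the other terms, averaging over one sign gives
\[
\tfrac12\sup_{v,v'}\{H(v)+H(v')+w\varphi(x\T v)-w\varphi(x\T v')\}
\le\tfrac12\sup_{v,v'}\{H(v)+H(v')+w|x\T(v-v')|\},
\]
and the absolute value can be dropped by symmetry in $v,v'$. The resulting bound is $\E\|\sum_i\varsigma_iw_ix_i\|_*^2/\lambda$.

The second claim follows by minimizing $\lambda D^2+s^2/\lambda$. In the homogeneous case, the first supremum equals $\{\sup_{\|v\|\le1}\pm Z(v)\}^2/(4\lambda)$, which gives the third claim.
\end{proof}

We condition on the pool until the last step of the proof of Theorem~\ref{thm:main}. Complete workers contribute nothing to the deviation of a batch sum. By \eqref{eq:type}, Lemma~\ref{lem:dev} therefore applies to the mean of any $j$ specified batches of a random split with $s^2=\hat\sigma^2/j$. Write $\Omega_i^e(v)=\omega_e(x_i\T v)$.

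\begin{lemma}[The sketch controls curvature]\label{lem:sketch}
We have $\E a_A^2\le\hat R^2$. There is also a function $\kappa\ge0$ of the sketch, with $\E\kappa^2\le4\hat R^2/T$, such that
\[
\hat\Omega^e(v)\le\frac4e(\|Av\|_2+\kappa\|v\|)^2+\hat\sigma\|v\|\qquad\text{for all }v\in\R^p,\ e>0 .
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:type} to the multipliers $g_i$, conditionally on all other variables. This gives $\E a_A^2\le\hat R^2$ and $\E\|T^{-1}\sum_j\varsigma_j\xi_j\|_*^2\le\hat R^2/T$. Define
\[
\kappa=\sup_{\|v\|\le1}\Bigl\{\E|\xi\T v|-\frac1T\sum_j|\xi_j\T v|\Bigr\}.
\]
Lemma~\ref{lem:dev} gives $\E\kappa^2\le4\hat R^2/T$. By Cauchy--Schwarz, $\E|\xi\T v|\le\|Av\|_2+\kappa\|v\|$ for all $v$.

It now suffices to show that $\hat\Omega^e(v)\le a^2/e+\hat\sigma\|v\|$ for fixed $v$ and any $a>2\E|\xi\T v|$. For the batch defining $\xi$, the variables $Y_i=w_i(x_i\T v)^2/(2a^2)$ are independent. Since $\cos u\ge1-|u|$,
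\[
\frac12\le\E\cos(\xi\T v/a)=\prod_i\E\exp(-Y_i)\le\exp\Bigl[-\sum_i\E\{1-\exp(-Y_i)\}\Bigr].
\]
By concavity, $1-\exp(-y)\ge\{1-\exp(-2)\}\min(y/2,1)$ for $y\ge0$. Consequently
\[
\sum_i\E\min(Y_i/2,1)\le\frac{\log2}{1-\exp(-2)}<1 .
\]
Thus $\sum_i\E[Y_i;Y_i\le2]\le2$ and $\sum_i\Pr(Y_i>2)<1$. In particular, the deterministic $Y_i$ of complete workers are at most $2$.

Bound $\omega_e(s)$ by $s^2/(4e)$ when $Y_i\le2$ and by $|s|$ otherwise. Cauchy--Schwarz gives
\[
\hat\Omega^e(v)=\sum_i\E\,w_i\omega_e(x_i\T v)
\le\frac{a^2}e+\Bigl\{\sum_{i\text{ sampled}}\E\,w_i^2(x_i\T v)^2\Bigr\}^{1/2}
\le\frac{a^2}e+\hat\sigma\|v\| .\qedhere
\]
\end{proof}

\subsection{Movement of the center}
\begin{lemma}\label{lem:center}
For every sketch and every split, a sweep ends after fewer than $2T$ queries, and
\begin{equation}\label{eq:leader}
\sum_{t=1}^T\Bigl\{h_t(c_t)+\frac\mu4\|c_t-c_{t-1}\|^2\Bigr\}\le\min_QW_T+4T\delta .
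\end{equation}
\end{lemma}
\begin{proof}
Let $W$ and $W'$ be the functions whose centers are used just before and just after a query. Thus $W=W_{t-1}$ at the first query to $\B_t$. We have $W\le W'$ on $Q$, because $h_t\ge0$ and $G_t$ only increases.

At the point $z$ of the current state, $h_t(z)\le h_0(z)+f_{\B_t}(z)-\ell_{\B_t}(z)$. These upper bounds are nonnegative, and their sum over all $2T$ batches is $2T\Delta$. Hence every function $W$ encountered satisfies $W(z)\le2T\Delta$. Inserting $z$ in \eqref{eq:center} and using $\phi_0(\zeta)\ge-\nu D\|A\T\zeta\|_*$ gives
\[
0\le\phi_W(\zeta)-\phi_0(\zeta)\le2T\Delta+\frac{T\delta}2+2\nu D\|A\T\zeta\|_* .
\]
Since $\nu Da_A\le T\delta$,
\begin{equation}\label{eq:U}
\{\E_\zeta(\phi_W-\phi_0)^2\}^{1/2}\le U:=3T(\Delta+\delta).
\end{equation}

For a given query, put $Y=\phi_{W'}-\phi_W\ge0$. These increments telescope, so fewer than $T$ queries have $\E_\zeta Y>U/T$. We show that every other query ends its repeat loop. Strong convexity gives
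\begin{equation}\label{eq:sc}
Y\ge(W'-W)(\theta_{W'})+\frac\mu2\|\theta_{W'}-\theta_W\|^2 .
\end{equation}
Suppose $\E_\zeta Y\le U/T$, and let $v=c(W')-c(W)$. By Jensen's inequality,
\[
\frac{\bar R\|v\|}{\sqrt T}\le\frac{\bar R}{\sqrt T}\sqrt{\frac{2U}{\mu T}}=\frac{\bar R\bar D}T\sqrt{6(1+\Delta/\delta)} .
\]

The function $\phi_W$ is Lipschitz with gradient $\nu A\theta_W$. Gaussian integration by parts therefore gives $\nu Av=\E_\zeta(\zeta Y)$. Let $o$ be a Euclidean unit vector and $\Lambda=2\sqrt{\log T}$. Then $\E_\zeta(o\T\zeta-\Lambda)_+^2\le\exp(-\Lambda^2/2)=T^{-2}$. Using $Y\ge0$, Cauchy--Schwarz and \eqref{eq:U},
\[
\nu\,o\T Av\le\Lambda\E_\zeta Y+\E_\zeta\{(o\T\zeta-\Lambda)_+Y\}\le\frac{(\Lambda+1)U}T\le\frac{3U\sqrt{\log T}}T .
\]
Thus $\|Av\|_2\le9(1+\Delta/\delta)\bar R\bar D\sqrt{\log T}/T$. Adding the two estimates gives
\begin{equation}\label{eq:slack}
\tn v\le3d/4,
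\end{equation}
so the new center lies in $\mathcal E$. There are therefore $T$ queries that end a loop and fewer than $T$ others.

For the second claim, apply \eqref{eq:sc} to $W_{t-1}$ and the final $W_t$. Take expectations, use the convexity of $h_t$, and sum:
\begin{equation}\label{eq:leader2}
\sum_t\Bigl\{h_t(c_t)+\frac\mu2\|c_t-c_{t-1}\|^2\Bigr\}\le\E_\zeta(\phi_{W_T}-\phi_0)\le\min_QW_T+\frac{T\delta}2+T\delta .
\end{equation}
This implies \eqref{eq:leader}.
\end{proof}

\subsection{One-stage inequality}
\begin{lemma}\label{lem:stage}
Given the pool and the current state, the gap $\Delta^+$ of the candidate satisfies
\[
\E\Delta^+\le C\bigl(\delta_0+\delta_1+\sqrt{\delta_0\Delta}\bigr).
\]
\end{lemma}
\begin{proof}
The two sweeps have the same distribution, so consider the first. Condition also on the sketch, which fixes all the parameters. Let $\mathcal F_t$ be the history of the sweep through batch $t$. Put
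\[
\lambda=\mu/44,\qquad r_t=\|c_t-c_{t-1}\|,\qquad \Theta=1+\kappa^2T/\bar R^2 .
\]

\emph{Step 1: the last query to a batch.}
Let $\tilde c,u,g$ and $\mathcal E$ refer to the last query to $\B_t$, and put $v_t=c_t-\tilde c$. Both $c_t$ and $\tilde c$ lie in $\mathcal E$, and $\tilde c$ is the point of $\mathcal E$ nearest to $c_{t-1}$. Hence
\[
\tn{v_t}\le2d,\qquad \|v_t\|\le2r_t .
\]
We have $z_t-u=v_t/t$, $tg(z_t)=(t-1)g(z_{t-1})+g(c_t)$ and $g\le f^{e_t}_{\B_t}$. Lemma~\ref{lem:smooth} therefore gives
\[
I_t:=tf^{e_t}_{\B_t}(z_t)-(t-1)f^{e_t}_{\B_t}(z_{t-1})\le G_t(c_t)+\frac{e_t}4+\Omega^{d\sqrt t}_{\B_t}(v_t).
\]
The bound of Lemma~\ref{lem:dev} is uniform in $v$, so it applies although $v_t$ depends on $\B_t$. Together with Lemma~\ref{lem:sketch} and $(\|Av\|_2+\kappa\|v\|)^2\le\Theta\tn v^2$, it yields
\[
\E\,\Omega^{d\sqrt t}_{\B_t}(v_t)\le\frac{16\Theta d}{\sqrt t}+\E\{\hat\sigma\|v_t\|+\lambda\|v_t\|^2\}+\frac{\hat\sigma^2}\lambda .
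\]
Since $\hat\sigma\|v_t\|\le\lambda\|v_t\|^2+\hat\sigma^2/\lambda$,
\begin{equation}\label{eq:step1}
\E I_t\le\E G_t(c_t)+\frac{17\Theta d}{\sqrt t}+8\lambda\E r_t^2+\frac{2\hat\sigma^2}\lambda .
\end{equation}

\emph{Step 2: comparison with the unused batches.}
Define
\[
\bar f_t^e=\frac1{2T-t}\sum_{j=t+1}^{2T}f^e_{\B_j},\qquad
Z_t=\bar f^{e_t}_{t-1}-f^{e_t}_{\B_t},\qquad
\beta_t=\frac{2T-t+1}{2T-t}\le2 .
\]
Then $\bar f_t^{e_t}=f^{e_t}_{\B_t}+\beta_tZ_t$. Let $V_t=t\{\bar f_t^{e_t}(z_t)+P(z_t)\}$ and $V_0=0$. The losses are nondecreasing in $e$, the sequence $e_t$ decreases, and $P$ is convex. Hence
\[
V_t-V_{t-1}\le I_t+P(c_t)+t\beta_tZ_t(z_t)-(t-1)Z_t(z_{t-1}).
\]

Given $\mathcal F_{t-1}$, the batch $\B_t$ is drawn without replacement from the unused items. Thus $Z_t$ has conditional mean zero at $z_{t-1}$ and at $z_t^0=\{(t-1)z_{t-1}+c_{t-1}\}/t$. Apply Lemma~\ref{lem:dev} conditionally to the process
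\[
v\mapsto t\{Z_t(z_t^0+v/t)-Z_t(z_t^0)\}.
\]
Its scalar functions are $1$-Lipschitz and vanish at zero. At least half of the pool is unused, so $s^2=2\hat\sigma^2$ is admissible. Taking $v=c_t-c_{t-1}$ gives $\E\,tZ_t(z_t)\le\lambda\E r_t^2+2\hat\sigma^2/\lambda$. Summing over $t$ and using \eqref{eq:step1},
\begin{equation}\label{eq:step2}
\E V_T\le\E\sum_t\{(G_t+P)(c_t)+10\lambda r_t^2\}+34\Theta d\sqrt T+\frac{6T\hat\sigma^2}\lambda .
\end{equation}

\emph{Step 3: comparison with the lower model.}
Let $\theta^\circ$ attain $L$ in \eqref{eq:L}, and let $\eta_t$ be the gradient of the affine function $\hat\ell-\ell_{\B_t}$. The function $h_t$ differs from $G_t+P+\langle\eta_t,\cdot\rangle$ by a constant. Thus \eqref{eq:leader} implies
\[
\sum_t\{(G_t+P)(c_t)+11\lambda r_t^2\}\le TL+4T\delta+\sum_t\langle\eta_t,\theta^\circ-c_t\rangle .
\]
Both $T^{-1}\sum_t\eta_t$ and $\E(\eta_t\mid\mathcal F_{t-1})$ are deviations of means of at least $T$ batches. By Lemma~\ref{lem:dev}, each has expected dual norm at most $2\hat\sigma/\sqrt T$. The same lemma applies to the single batch $\B_t$. Since $c_{t-1}$ is $\mathcal F_{t-1}$-measurable, we obtain
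\[
\E\sum_t\langle\eta_t,\theta^\circ\rangle\le2T\delta_1,\qquad
-\E\langle\eta_t,c_{t-1}\rangle\le2\delta_1,\qquad
\E\langle\eta_t,c_{t-1}-c_t\rangle\le\lambda\E r_t^2+\frac{\hat\sigma^2}\lambda .
\]
Combining these estimates with \eqref{eq:step2} cancels all terms in $r_t$:
\[
\E(V_T/T-L)\le4\delta+4\delta_1+\frac{7\hat\sigma^2}\lambda+\frac{34\Theta d}{\sqrt T}.
\]

\emph{Step 4: the new gap.}
We have $V_T/T\ge\bar f_T^0(z_T)+P(z_T)$. Lemma~\ref{lem:dev}, applied after subtracting the mean-zero value at $\theta=0$, gives $\E\sup_Q(\hat f-\bar f^0_T)\le2\delta_1$. Also $\hat\sigma^2/\lambda=44\delta_1^2/\delta\le44\delta$. Therefore
\[
\E\{\hat f(z_T)+P(z_T)-L\}\le C\delta+34\Theta d/\sqrt T .
\]
Now average over the sketch. Lemma~\ref{lem:sketch} and $\bar R\ge\hat R$ give $\E(\Theta\bar R)\le\E\bar R+T\E\kappa^2/\hat R\le6\hat R$. Hence
\[
\E(\Theta d/\sqrt T)\le96(1+\Delta/\delta)\delta_0\le96(\delta_0+\sqrt{\delta_0\Delta})\le96\delta .
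\]

Let $(z',L')$ and $(z'',L'')$ be the results of the two sweeps. The pool mean $\hat\ell^+$ of the new lines is the average of the two affine models chosen after \eqref{eq:L}. Averaging over copies does not change it. Thus $\min_Q(\hat\ell^++P)\ge(L'+L'')/2$, and convexity gives
\[
\Delta^+\le\tfrac12\{\hat f(z')+P(z')-L'\}+\tfrac12\{\hat f(z'')+P(z'')-L''\}.
\]
The right side has expectation at most $C\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\Delta_s$ be the gap after $s$ stages, and let $\bar\Delta_s$ be its expectation given the pool. Lemma~\ref{lem:stage} and Jensen's inequality give
\[
\bar\Delta_{s+1}\le C_1\max\bigl\{\delta_0+\delta_1,\ (\delta_0\bar\Delta_s)^{1/2}\bigr\}
\]
for a universal $C_1\ge1$. Since $\bar\Delta_0\le2\hat R\bar D$, induction yields
\[
\bar\Delta_s\le C_1^2\max\bigl\{\delta_0+\delta_1,\ \delta_0(2\hat R\bar D/\delta_0)^{2^{-s}}\bigr\}.
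\]
Consequently
\[
\bar\Delta_S\le C\bar D\bigl\{\hat\sigma/\sqrt T+\hat R(T^{-3}\log T)^{(1-2^{-S})/2}\bigr\}.
\]
This also holds when $\hat R=0$, because the gap is then zero.

Finally, let $f=\sum_m\alpha_mf_{m,\eps}$. Since $\hat\ell\le\hat f$ and $\theta^\star\in Q$,
\[
F_\eps(z^K)-F_\eps^\star\le\Delta_S+\sup_Q(f-\hat f)+(\hat f-f)(\theta^\star).
\]
Take expectations over the pool. The last term has mean zero. By Lemma~\ref{lem:dev} with $s^2=\chi\sigma^2/(2T)$, the supremum has expectation at most $2\sqrt\chi\sigma D/\sqrt{2T}$. The bounds $\E\hat R\le\sqrt\chi R$, $\E\hat\sigma\le\sqrt\chi\sigma$ and $K/(28S)\le T\le K$ now give \eqref{eq:main}.

If $\frac32 2^{-S}<\gamma$, the logarithm is absorbed by the spare power of $K$, which proves \eqref{eq:fixedS}. If $2^S\ge\log K$, then $K^{(3/2)2^{-S}}\le\exp(3/2)$, which proves \eqref{eq:loglog}.\qed

\subsection{Proof of Proposition~\ref{prop:mc}}
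The discard rule enforces the round count. Call $\hat a_A$ \emph{accurate} if $a_A/2\le\hat a_A\le2a_A$. Call an estimated center $\hat c$ of the current $W=W_{t-1}+h_t$ \emph{accurate} if
\[
\|\hat c-c(W)\|\le D/T,\qquad h_t(\hat c)\le\E_\zeta h_t(\theta_W)+\delta .
\]
With $n_0=pT^8$ draws, the following moment bounds hold conditionally on the past.
\begin{itemize}
\item The map $\zeta\mapsto\|A\T\zeta\|_*$ is $a_A$-Lipschitz, because $\|Av\|_2^2=\E_\zeta(\zeta\T Av)^2\le a_A^2\|v\|^2$. By the Gaussian Poincar\'e inequality, its square has variance at most $4a_A^4$.
\item By John's theorem, $\|\cdot\|$ is within a factor $\sqrt p$ of a Euclidean norm. Hence $\E\|\hat c-c(W)\|^2\le pD^2/n_0$.
\item We have $0\le h_t(\theta_W)\le\phi_W-\phi_0$. If $\hat a_A$ is accurate, \eqref{eq:U} bounds the second moment by $U^2$. The gap never increases, so $\Delta\le2\hat RD$ and $U/\delta\le9T^{5/2}$.
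\end{itemize}
Chebyshev's inequality and the convexity of $h_t$ show that the at most $4T+1$ estimates of a stage are all accurate, except with probability $C/T^2$.

Couple the stage with one that replaces every inaccurate estimate by the exact value. In the coupled stage, $\hat R+a_A\le\bar R\le\hat R+4a_A$. Since $\tn v\le2\bar R\|v\|$, two center errors add at most $4\bar RD/T\le d/4$ to \eqref{eq:slack}. In \eqref{eq:leader2}, replacing $\mu/2$ by $\mu/4$ accommodates the errors at an extra cost of $T\delta+2\mu D^2/T\le2T\delta$. Thus Lemma~\ref{lem:center} holds as stated, and the proof of Lemma~\ref{lem:stage} applies with another constant.

Gaps are nonnegative, and the retained gap is at most $2\hat RD$ when the two stages differ. The expected new gap is therefore at most $C\delta+C\hat RD/T^2\le C\delta$. The proof of Theorem~\ref{thm:main} is otherwise unchanged.\qed

\section{Proofs for the lower bounds}\label{app:lower}
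\subsection{Proof of Theorem~\ref{thm:lower}(i)}
Let all rows equal a vector $x$ with $\|x\|_*=R$, and put $h=\tau(1-\tau)/(8\sqrt n)$. Under two hypotheses, draw the responses independently from $\{-RD,RD\}$, with probability $\tau+h$ or $\tau-h$ of the negative value.

Let $\pi$ be the proportion of negative responses. As a function of $x\T\theta$, the objective has slope $\pi-\tau$ on $[-RD,RD]$ and is minimized at an endpoint. The data set thus belongs to $\mathcal C(R,D)$. For large $N$, $\pi$ is within $h/2$ of its mean with probability at least $15/16$. On this event, an output $\hat\theta$ for which $x\T\hat\theta$ is zero or has the wrong sign has error at least $RDh/2$.

The Kullback--Leibler divergence between the laws of $n$ responses is at most $8nh^2/\{\tau(1-\tau)\}\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Under one hypothesis the method therefore misses the sign with probability at least $7/16$. Its expected error is then at least $3RDh/16$.\qed

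\subsection{Products do not reveal the rank}
\begin{lemma}\label{lem:rank}
Let $k\ge1$, $r=100k$ and $N\ge r$. Let $Y=\Gamma Z$, where $\Gamma\in\R^{N\times q}$ and $Z\in\R^{q\times r}$ have independent standard normal entries. For any procedure making at most $k$ adaptive products with $Y$ or $Y\T$, the transcript laws for $q=r$ and $q=r-1$ are within $0.06$ in total variation.
\end{lemma}
\begin{proof}
We reveal extra information so as to maintain the following property. After $t$ informative queries,
\[
Y=Y_0+U_1\Gamma'Z'U_2\T,
\]
where $Y_0,U_1,U_2$ are known and $U_1,U_2$ have orthonormal columns. Conditionally on what has been revealed, $\Gamma'$ and $Z'$ are independent standard Gaussian matrices with inner dimension $q-t$.

A query $Yv$ with $U_2\T v=0$ is uninformative. Otherwise, rotate the columns of $U_2$ so that $U_2\T v$ is a multiple of the first basis vector. Choose an orthogonal matrix $O$, depending only on the first column of $Z'$, such that
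\[
OZ'=\begin{pmatrix}s&h\T\\0&Z''\end{pmatrix},\qquad \Gamma'O\T=(g,\ \Gamma''),\qquad s\ge0 .
\]
The variables $s,g,h,\Gamma'',Z''$ are independent. The last four are standard Gaussian, and $s^2$ is chi-squared with $q-t$ degrees of freedom. Moreover, $\Gamma'Z'=g(s,h\T)+\Gamma''(0,Z'')$. Revealing $(s,g,h)$ answers the query and restores the property. Queries to $Y\T$ are handled by transposition.

Among the revealed variables, only $s$ has a conditional law that depends on $q$. Let $\mathsf X_j$ denote a chi-squared variable with $j$ degrees of freedom, with different $j$ independent. The two Kullback--Leibler divergences between the laws of $\mathsf X_j$ and $\mathsf X_{j+1}$ sum to
\[
\tfrac12(\E\log\mathsf X_{j+1}-\E\log\mathsf X_j)=\tfrac12\E\log(1+\mathsf X_1/\mathsf X_j)\le\frac1{2(j-2)} .
\]
Here $j\ge99k$, so the chain rule bounds the total divergence by $1/194$. Pinsker's inequality completes the proof.
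\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}
Take $k=J+2$, $r=100k$ and $N=10^4r$ in Lemma~\ref{lem:rank}. Separate the last columns by writing $Y=(X_0,y)$ and $Z=(Z_0,z_y)$. Set
\[
X=X_0O\T V^{-1},
\]
where $V$ is a fixed invertible $p\times p$ matrix and $O$ is an independent, uniformly distributed $p\times(r-1)$ matrix with orthonormal columns. Given $O$, a $J$-product method can be run with $J+1$ products with $Y$ or $Y\T$, one of which reveals $y$. One more product reveals the loss of its output $\hat\theta$.

Suppose first that $q=r$. Every residual vector has the form $\Gamma(z_y-Z_0\vartheta)$. The distance from $z_y$ to the range of $Z_0$ is distributed as $|N(0,1)|$, so it exceeds $0.1$ with probability at least $0.92$. For a Euclidean unit vector $u$, the expected check loss of each coordinate of $\Gamma u$ is $(2\pi)^{-1/2}>0.39$. Apply the homogeneous case of Lemma~\ref{lem:dev} in the Euclidean norm, with $s^2=r/N$. By Markov's inequality, the mean check loss of $\Gamma u$ is at least $0.2$ for all unit $u$, with probability at least $0.98$. Hence $F_0(\hat\theta)\ge0.02$ with probability at least $0.9$. By Lemma~\ref{lem:rank},
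\begin{equation}\label{eq:fail}
\Pr\{F_0(\hat\theta)\ge0.02\}\ge0.84\qquad\text{when }q=r-1 .
\end{equation}

When $q=r-1$, the loss vanishes at $\theta^\star=VO\vartheta^\star$, where $\vartheta^\star=Z_0^{-1}z_y$. The vector $(\vartheta^\star,-1)$ spans the kernel of $Z$, whose direction is uniform. Thus $\|\vartheta^\star\|_2\le C\sqrt r$ with probability at least $0.9$. Every row of $X_0$ has Euclidean norm at most $\|\Gamma\|_{\rm op}\|Z\|_{\rm op}$, which is at most $Cr$ with probability at least $0.9$. For the Euclidean norm, take $V=I$. With probability at least $0.8$, the data then lie in a class $\mathcal C(R_0,D_0)$ with $R_0D_0\le Cr^{3/2}$.

For a general norm we use the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier \citep{pisier}. It states that some invertible $V$ satisfies
\[
\E\|Vo\|\cdot\E\|V^{-\mathsf T}o\|_*\le C\log p,
\]
where $o$ is uniform on the Euclidean unit sphere of $\R^p$. The matrix $O$ sends every fixed unit vector to such a uniform vector. A norm has Euclidean Lipschitz constant at most $C\sqrt p$ times its spherical mean. Concentration on the sphere and a union bound therefore show that, with probability at least $0.9$, every row $x_i=V^{-\mathsf T}Ox_{0i}$ satisfies
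\[
\|x_i\|_*\le C\sqrt{\log N}\,\|x_{0i}\|_2\,\E\|V^{-\mathsf T}o\|_* .
\]
By Markov's inequality, $\|\theta^\star\|\le10\|\vartheta^\star\|_2\E\|Vo\|$ with probability at least $0.9$. Since $N\le10^4p$, with probability at least $0.6$ the data lie in a class $\mathcal C(R_0,D_0)$ with $R_0D_0\le C(r\log p)^{3/2}$.

In either case, \eqref{eq:fail} shows that membership in the class and error at least $0.02$ occur together with probability at least $0.44$. Some fixed member of the class thus forces expected error at least $0.008$. Multiplying $X$ by $R/R_0$ and $y$ by $RD/(R_0D_0)$ gives the stated bounds. Repeating all rows equally often enlarges the data set without changing the objective or the information in a product.\qed

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2017)]{allenzhu} Allen-Zhu, Z. (2017). Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}.
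\bibitem[Arjevani and Shamir(2015)]{arjevani} Arjevani, Y., Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}.
\bibitem[Asi and Duchi(2019)]{asi} Asi, H., Duchi, J.C. (2019). Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. \emph{SIAM J. Optim.} 29.
\bibitem[Azadi and Sra(2014)]{azadi} Azadi, S., Sra, S. (2014). Towards an optimal stochastic alternating direction method of multipliers. \emph{ICML}.
\bibitem[Ball et~al.(1994)]{bcl} Ball, K., Carlen, E.A., Lieb, E.H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115.
\bibitem[Belloni and Chernozhukov(2011)]{belloni} Belloni, A., Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39.
\bibitem[Braverman et~al.(2020)]{braverman} Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B. (2020). The gradient complexity of linear regression. \emph{COLT}.
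\bibitem[Bubeck et~al.(2020)]{bubeck} Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M. (2020). Chasing nested convex bodies nearly optimally. \emph{SODA}.
\bibitem[Chen et~al.(2014)]{clo} Chen, Y., Lan, G., Ouyang, Y. (2014). Optimal primal-dual methods for a class of saddle point problems. \emph{SIAM J. Optim.} 24.
\bibitem[Deng et~al.(2026)]{deng} Deng, W., Song, H., Wang, H., Yang, J. (2026). Faster stochastic ADMM for nonsmooth composite convex optimization in Hilbert space. arXiv:2603.09447.
\bibitem[Fang et~al.(2017)]{fang} Fang, C., Cheng, F., Lin, Z. (2017). Faster and non-ergodic $O(1/K)$ stochastic alternating direction method of multipliers. \emph{NeurIPS}.
\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem[Jin et~al.(2025)]{jin} Jin, Y., Karmarkar, I., Sidford, A., Wang, J. (2025). Reusing samples in variance reduction. arXiv:2509.02526.
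\bibitem[Juditsky and Nemirovski(2008)]{jn} Juditsky, A., Nemirovski, A. (2008). Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
\bibitem[Juditsky et~al.(2011)]{jnt} Juditsky, A., Nemirovski, A., Tauvel, C. (2011). Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems} 1.
\bibitem[Kalai and Vempala(2005)]{kalai} Kalai, A., Vempala, S. (2005). Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71.
\bibitem[Karmarkar et~al.(2025)]{kos} Karmarkar, I., O'Carroll, L., Sidford, A. (2025). Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426.
\bibitem[Karmarkar et~al.(2026)]{kos2} Karmarkar, I., O'Carroll, L., Sidford, A. (2026). Solving matrix games with near-optimal matvec complexity. Preprint.
\bibitem[Koenker and Bassett(1978)]{koenker} Koenker, R., Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.
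\bibitem[Lan(2012)]{lan} Lan, G. (2012). An optimal method for stochastic composite optimization. \emph{Math. Program.} 133.
\bibitem[Ledoux and Talagrand(1991)]{lt} Ledoux, M., Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Liang and Wu(2026)]{liang} Liang, R., Wu, X. (2026). Distributed stochastic smoothing ADMM for penalized quantile regression. arXiv:2608.09220.
\bibitem[Liu et~al.(2023)]{liu} Liu, Y., Zhao, H., Xu, Y., Yue, P., Fang, C. (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint.
\bibitem[Loginov et~al.(2026)]{loginov} Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
\bibitem[Mairal(2015)]{mairal} Mairal, J. (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. \emph{SIAM J. Optim.} 25.
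\bibitem[Mart\'inez-Rubio and Guzm\'an(2026)]{mrg} Mart\'inez-Rubio, D., Guzm\'an, C. (2026). Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701.
\bibitem[Meir and Zhang(2003)]{meir} Meir, R., Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4.
\bibitem[Nesterov(2005)]{nesterov} Nesterov, Y. (2005). Smooth minimization of non-smooth functions. \emph{Math. Program.} 103.
\bibitem[Ouyang et~al.(2013)]{ouyang} Ouyang, H., He, N., Tran, L., Gray, A. (2013). Stochastic alternating direction method of multipliers. \emph{ICML}.
\bibitem[Pisier(1989)]{pisier} Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}, Chapters 2--3. Cambridge University Press.
\bibitem[Sellke(2020)]{sellke} Sellke, M. (2020). Chasing convex bodies optimally. \emph{SODA}.
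\bibitem[Shamir(2016)]{shamir} Shamir, O. (2016). Without-replacement sampling for stochastic gradient methods. \emph{NeurIPS}.
\bibitem[Swartworth and Woodruff(2023)]{swartworth} Swartworth, W., Woodruff, D.P. (2023). Optimal eigenvalue approximation via sketching. arXiv:2304.09281.
\bibitem[Wang et~al.(2017)]{wws} Wang, J., Wang, W., Srebro, N. (2017). Memory and communication efficient distributed stochastic optimization with minibatch prox. \emph{COLT}.
\bibitem[Wu and Fang(2026)]{wufang} Wu, W., Fang, C. (2026). Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
\end{thebibliography}

\end{document}
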